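# Complete Causal Discovery without Adjacency-Faithfulness or Exact Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal paths cancel, two adjacent variables can be conditionally independent. The standard way to recover the Markov equivalence class in this situation is to assume that the true graph is the sparsest one and to find it by exact search. Ng, Zheng, Zhang and Zhang introduced collider-faithfulness assumptions to restrict that search. We ask whether such assumptions can replace it. We prove that triangle-faithfulness and unshielded-collider-faithfulness together identify the equivalence class of every linear Gaussian model, and that this is the weakest identifying pair in their hierarchy. The result reaches beyond sparsity: the identified graph on $d$ variables can have about $d^{3/2}$ edges while another graph represents the same distribution with at most $4d$. We also give an algorithm that recovers the class from the support of the inverse covariance matrix with $O(dk^22^k)$ further independence tests, where $k$ is the maximum in-degree. Each test stays within one variable's neighborhood in that support.

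## 1 Introduction

Learning a causal directed acyclic graph (DAG) from observational data requires an assumption that links dependence to structure. Classical methods such as PC [1] and GES [2] recover the Markov equivalence class (MEC) under faithfulness. Near-cancellation of paths is common, however [3], and much work has sought weaker assumptions.

One line of work divides faithfulness into parts. Ramsey et al. [4] isolated adjacency-faithfulness and orientation-faithfulness, which together identify the MEC. Sadeghi and Soo [5] and Teh et al. [6] modify the orientation part and keep the adjacency part. Zhang and Spirtes [7] weakened the adjacency part to triangle-faithfulness, under which violations of faithfulness can be detected. The resulting Very Conservative SGS algorithm [8] is sound, but it leaves a cancelled edge undecided. Marx et al. [9] treat xor-type violations, which do not occur in Gaussian models. The algorithm of Franquesa Monés et al. [10] tolerates some violations because it never tests the relations concerned.

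A second line assumes that the true MEC is the unique sparsest Markov representation (SMR) [11]. This allows some cancelled edges. It has been suggested that SMR is the weakest assumption under which the MEC can be learned (see [11, 12]), and it is the weakest among those derived from the existing notions of minimality [6]. Its drawback is the cost of exact search. Ng et al. [12] reduce this cost by searching within the support of the inverse covariance matrix. Building on Loh and Bühlmann [13], they justify the restriction through assumptions on colliders, while identification still rests on SMR.

We show that collider assumptions can supply the identification as well. To our knowledge, it was not known that adjacency-faithfulness can be reduced to triangle-faithfulness without losing any part of the MEC, even if all of orientation-faithfulness is kept.

**Contributions.**

- We prove that triangle-faithfulness and unshielded-collider-faithfulness identify the MEC, and we determine exactly which pairs of assumptions in the hierarchy of [12] do so.
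- We construct models that satisfy these assumptions but in which exact search misses almost all of the true edges.
- We give a recovery algorithm with a finite-sample guarantee. Its number of tests has the same order as that of MARVEL [14], which assumes faithfulness and whose elimination scheme we adapt.

**Paper organization.** Section 2 collects the assumptions. Section 3 presents the identifiability results, and Section 4 the algorithm. Section 5 traces the algorithm on two examples, and Section 6 concludes. Proofs are in Appendix A.

## 2 Background

### 2.1 Bayesian Networks and Faithfulness Assumptions

Let $G$ be a DAG on a set $V$ of $d$ variables with distribution $P$. There are no hidden variables. We write $\mathrm{Pa}(a)$ for the parents of $a$ and set $\mathrm{Fa}(a)=\mathrm{Pa}(a)\cup\{a\}$. The *blanket* $\mathrm{Mb}(a)$ consists of the parents of $a$, its children, and their other parents. The *moral graph* joins each vertex to its blanket. In a statement $a\perp b\mid S$ of conditional independence, $S$ excludes $a$ and $b$. We often omit braces around singletons.

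The pair $(G,P)$ is *Markov* if every d-separation of $G$ is an independence of $P$. It is *minimal* if, in addition, no proper subgraph is Markov. A *v-structure* is a collider $a\to y\leftarrow b$ with $a,b$ non-adjacent. The skeleton and the v-structures determine the MEC [15].

**Assumption C (colliders [12]).** If $a\to y\leftarrow b$ in $G$, then $a\not\perp b\mid S$ whenever $y\in S$.

**Assumption T (non-colliders in triangles [7]).** If $a,y,b$ are pairwise adjacent and $y$ is not a collider on the path $a,y,b$, then $a\not\perp b\mid S$ whenever $y\notin S$.

The named assumptions in the literature can be described as follows.

- *Shielded-* and *unshielded-collider-faithfulness* (SCF and UCF) are Assumption C for adjacent and for non-adjacent $a,b$, respectively. Their *single* versions, SSCF and SUCF, concern only $S=V\setminus\{a,b\}$.
- *Triangle-faithfulness* is SCF together with Assumption T.
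- *Adjacency-faithfulness* says that adjacent variables are dependent given every set.
- *Orientation-faithfulness* is UCF together with the analogue of Assumption T for unshielded non-colliders.

These form two chains of implications [12]:

$$\text{adjacency}\Rightarrow\text{triangle}\Rightarrow\text{SCF}\Rightarrow\text{SSCF}\Rightarrow\text{none},\tag{1}$$

$$\text{orientation}\Rightarrow\text{UCF}\Rightarrow\text{SUCF}\Rightarrow\text{none}.\tag{2}$$

Finally, *SMR* says that every Markov DAG outside the MEC of $G$ has more edges than $G$.

### 2.2 Linear Gaussian Models and Compositional Graphoids

In a linear Gaussian model, each variable is a linear combination of its parents, with nonzero coefficients, plus independent Gaussian noise of positive variance. Such a model is Markov and minimal. We write $\Theta$ for its inverse covariance matrix.

Conditional independence always satisfies symmetry, decomposition, weak union and contraction [16]. We call $P$ a *compositional graphoid* if it also satisfies:

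- *Intersection:* $A\perp B\mid S\cup C$ and $A\perp C\mid S\cup B$ imply $A\perp B\cup C\mid S$.
- *Composition:* $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$.

Nondegenerate Gaussians have both properties, as does any distribution that is faithful to a DAG.

Given a total order on the variables, let $\mathrm{Pre}(b)$ be the set of predecessors of $b$. Under intersection, exactly one minimal Markov DAG is consistent with the order [16, Chapter 3]. It is given by

$$a\to b\iff a\in\mathrm{Pre}(b)\ \text{ and }\ a\not\perp b\mid \mathrm{Pre}(b)\setminus a.\tag{3}$$

## 3 Weaker Assumptions for Identifiability

### 3.1 Identifiability from Colliders and Triangles

Call $(G,P)$ **admissible** if $P$ is a compositional graphoid and the pair is Markov, is minimal, and satisfies Assumptions C and T. Every faithful pair is admissible. A linear Gaussian model is admissible exactly when it satisfies triangle-faithfulness and UCF. In particular, the endpoints of an edge that lies in no triangle may be separated by any number of conditioning sets.

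**Theorem 1.** *If $(G,P)$ and $(H,P)$ are both admissible, then $G$ and $H$ are Markov equivalent.*

The proof, in Appendix A.2, is constructive. Within the chains above, neither assumption can be weakened, even if the other is made as strong as possible.

**Theorem 2.** *Choose one assumption from (1) and one from (2). Among linear Gaussian models satisfying both, the distribution determines the MEC if and only if the first is at least as strong as triangle-faithfulness and the second is at least as strong as UCF.*

The proof is in Appendix A.3.

**Remark 1.** Composition cannot be dropped from Theorem 1. Consider the familiar noisy xor [9]: $y=a\oplus b\oplus e$ with independent bits, where $a,b$ are fair and $0<\Pr(e=1)<1/2$. The law of $(a,b,y)$ is positive and exchangeable. All three collider DAGs are therefore Markov and minimal and satisfy Assumptions C and T.

### 3.2 Comparison with the SMR Assumption

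Adjacency-faithfulness and orientation-faithfulness together imply SMR [11]. One might expect the same of admissibility, but it fails by a polynomial factor.

**Theorem 3.** *For every $q\ge2$, there is an admissible linear Gaussian model on $d=q^2+q+3$ variables whose DAG is triangle-free and has more than $q^3$ edges, and whose distribution is Markov to a DAG with at most $4d$ edges.*

The proof is in Appendix A.4. By the consistency of BIC [17], unrestricted exact search asymptotically returns a sparsest Markov DAG. On these models it therefore finds at most an $O(d^{-1/2})$ fraction of the true edges, although Theorem 1 identifies all of them.

Thus a conjunction of standard consequences of faithfulness can identify the MEC where SMR fails. We do not claim that SMR implies admissibility.

**Remark 2.** An arXiv version of [11] asserts, in its Theorem 2.7 and the preceding remark, that a triangle-faithful Gaussian DAG is always among the sparsest Markov DAGs. Theorem 3 shows that this is not so.

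## 4 Recovery by Elimination and Reinsertion

The algorithm first removes the variables one at a time, without deciding any adjacency. It then puts them back in reverse order. Throughout, we fix a topological order of $G$ for the analysis; the algorithm does not know this order.

### 4.1 Elimination

Let $v$ have children $c_1<\dots<c_r$, and put $c_0=v$. Call $v$ **nested** if

$$\mathrm{Fa}(c_0)\subseteq \mathrm{Fa}(c_1)\subseteq\dots\subseteq \mathrm{Fa}(c_r).$$

Every sink is nested. For a nested vertex, define

$$M_i=\mathrm{Fa}(c_i)\setminus v\quad(0\le i\le r),\qquad Q_i=\mathrm{Pa}(c_i)\setminus v,\quad N_i=Q_i\setminus M_{i-1}\quad(1\le i\le r).$$

Then $M_0=\mathrm{Pa}(v)$ and $M_r=\mathrm{Mb}(v)$, and $M_i$ is the disjoint union of $M_{i-1}$, $N_i$ and $\{c_i\}$. The set $N_i$ consists of the non-neighbors of $v$ whose first common child with $v$ is $c_i$.

Nested vertices are the *removable* vertices of Mokhtarian et al. [14]. From their MARVEL algorithm we take the ideas of examining small blankets first, testing pairs conditionally on the candidate, and updating blankets locally. MARVEL finds the neighbors of a candidate by searching for separating sets, which loses cancelled edges. We instead test the whole blanket and postpone the question of adjacency.

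**Algorithm 1 (Eliminate and reinsert).**

*Input:* an undirected graph $\mathcal U$ that contains the moral graph of $G$, with neighbor sets $\mathrm{Nb}(a)$.

1. For each $a$, set $B(a)=\{b\in\mathrm{Nb}(a):a\not\perp b\mid \mathrm{Nb}(a)\setminus b\}$.
2. While vertices remain:
   - (a) Examine them in order of increasing $|B(v)|$. Take the first $v$ that *passes*, meaning that $a\not\perp b\mid S\cup v$ for all distinct $a,b\in B(v)$ and all $S\subseteq B(v)\setminus\{a,b\}$.
   - (b) Record $(v,M)$, where $M=B(v)$. Delete $v$ from the vertex set and from every $B(a)$.
   - (c) For each pair $a,b\in M$, if $a\perp b\mid B(a)\setminus b$, delete $b$ from $B(a)$ and $a$ from $B(b)$.
3. Start with an empty partially directed graph $D$. Apply Algorithm 2 to the recorded pairs in reverse order.
4. Return the skeleton and v-structures of $D$.

The complete graph is always a valid input. In the Gaussian case, Assumption C makes $\operatorname{supp}(\Theta)$ equal to the moral graph [12, Theorem 1], so any graph containing this support is valid.

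### 4.2 Reinsertion

An independence $v\perp x\mid S$ may reflect either a missing edge or a cancellation. Algorithm 2 distinguishes the two in two stages. Step 2 filters out cancellations between $v$ and a child that would mislead the later steps. Step 3(b) uses the graph already built to recognize cancellations between $v$ and a parent.

**Algorithm 2 (Insert $v$, with blanket $M$, into $D$).**

1. List all *separations*: pairs $(x,S)$ with $x\in M$, $S\subseteq M\setminus x$ and $v\perp x\mid S$.
2. Process the separations in order of increasing $|S|$. *Discard* $(x,S)$ if there is a kept separation $(s,S')$ such that $S'\subsetneq S$, $s\notin S$, and no separation $(s,S'')$ in the original list has $S''\supseteq S$. Otherwise *keep* it.
3. Set $K=M$ and repeat:
   - (a) Let $Q$ be the union of the sets $S\cup x$ over the kept separations with $S\cup x\subseteq K$. Set $N=\{x\in Q:v\perp x\mid Q\setminus x\}$ and $C=K\setminus Q$.
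   - (b) Look for $s\in N$ and $c\in C$ that are adjacent in $D$, such that $D$ has no arrow from a member of $C$ into $c$. If there are none, go to Step 4.
   - (c) Put the arrow $x\to c$ in $D$ for all $x\in Q\cup v$ and all $c\in C$, creating edges where necessary. Set $K=Q\setminus N$.
4. Join $v$ to every $a\in K$. Direct the edge as $a\to v$ if some other member of $K$ is non-adjacent to $a$ in $D$.

### 4.3 Correctness and Complexity

Let $k$ be the maximum in-degree of $G$, which need not be known. Let $\Delta$ be the maximum degree of $\mathcal U$.

**Theorem 4.** *If $(G,P)$ is admissible, then Algorithm 1 with an independence oracle returns the MEC of $G$. It uses at most $d\Delta$ tests in Step 1 and $O(dk^22^k)$ distinct tests afterwards, and it runs in time $2^{O(k)}\mathrm{poly}(d)$. Every test lies within a one-hop cluster $\{a\}\cup\mathrm{Nb}(a)$.*

With the complete graph as input, this is $O(d^2+dk^22^k)$ tests. Even under faithfulness, every constraint-based algorithm needs $\Omega(d^2+dk2^k)$ tests in the worst case [14]. The count is therefore optimal up to a factor of $k$.

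The algorithm also tolerates approximate cancellations. A *reduction* of $G$ is a DAG obtained by removing a nested vertex zero or more times, each time applying (3) to the remaining variables. Call a triple $(a,b\mid S)$ *protected* if one of the following holds:

- Assumption C or T requires it to be dependent.
- In some reduction that contains $a$, $b$ and $S$, we have $b\in\mathrm{Mb}(a)\subseteq S\cup b$.
- In some reduction, $a$ is nested, $b$ is its child $c_j$, and $M_{j-1}\subseteq S\subseteq Q_j$.

Appendix A shows that every protected triple of an admissible pair is dependent.

**Theorem 5.** *Consider an admissible linear Gaussian model and a fixed valid input $\mathcal U$. Suppose that every protected triple within a one-hop cluster has absolute partial correlation at least $\lambda\in(0,1]$. Run Algorithm 1 on $n$ independent samples, declaring independence when the absolute sample partial correlation is below $\lambda/2$. There is a universal constant $C_0$ such that, for $0<\delta<1/2$, the output is the true MEC with probability at least $1-\delta$ whenever*

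$$n\ge C_0\lambda^{-2}\bigl(\Delta+\log(d/\delta)\bigr).$$

No lower bound is placed on the unprotected partial correlations. The margin $\lambda$ does involve the edges of the reductions, which can be weaker than those of $G$. Both theorems are proved in Appendix A.2.

## 5 Examples

In this section and in Appendix A, the noise terms $e$ are independent standard Gaussians.

### 5.1 A Cancelled Parent

Ng et al. [12] illustrate exact cancellation with the model

$$X=e_1,\qquad Y=X+e_2,\qquad Z=Y+e_3,\qquad W=-X+Z+e_4,$$

in which $X\perp W$. The graph has no triangle, $\operatorname{cov}(X,Z\mid W)=1$, and $\Theta_{XZ}=-1$. The model is therefore admissible.

SMR fails. As observed in [11], the DAG with edges $X\to Z\leftarrow W$ and $X\to Y\leftarrow Z$ is also Markov and has four edges. That rival is not admissible, because $X\perp Z\mid Y$ violates SCF in it.

Algorithm 1 eliminates $W$ first and later rebuilds the path $X-Y-Z$. When $W$ is reinserted, the only separation is $(X,\varnothing)$, so $N=\{X\}$ and $C=\{Z\}$. These two vertices are non-adjacent in $D$. The loop exits, and Step 4 restores $X\to W\leftarrow Z$.

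### 5.2 A Cancelled Child

Consider the model

$$v=e_1,\qquad s=e_2,\qquad c_1=v+s+e_3,\qquad c_2=v+2s+2c_1+e_4.$$

Its only independences are $v\perp s$ and $v\perp c_2\mid c_1$, so it is admissible.

If $v$ is eliminated first, Step 2 of Algorithm 2 uses $(s,\varnothing)$ to discard the misleading separation $(c_2,\{c_1\})$. If $s$ is eliminated first, the marginal distribution has no edge $v\to c_2$ at all. Step 3(c) restores that edge when $s$ is reinserted.

## 6 Conclusion

The collider assumptions of Ng et al., together with the non-collider part of triangle-faithfulness, determine the whole MEC. Neither adjacency-faithfulness nor sparsity is needed, and the number of tests is of the same order as for MARVEL. Our results are theoretical, and we have not evaluated the algorithm on data. An extension to hidden variables remains open.

## Appendix A: Proofs

### A.1 Lemmas for Elimination and Reinsertion

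In this subsection, $(G,P)$ is admissible on a vertex set $W$ with a fixed topological order. Its restriction to any initial segment of the order is again admissible. The first lemma extends one direction of [12, Theorem 1].

**Lemma 1.** *Let $\mathrm{Mb}(a)\subseteq U\subseteq W\setminus a$ and $b\in U$. Then $a\perp b\mid U\setminus b$ if and only if $b\notin\mathrm{Mb}(a)$.*

*Proof.* By the Markov property, $a$ is independent of all remaining variables given $\mathrm{Mb}(a)$.

If part: This follows by weak union and decomposition.

Only if part: Suppose that $b\in\mathrm{Mb}(a)$ and $a\perp b\mid U\setminus b$. We also have $a\perp W\setminus(U\cup a)\mid U$. Contraction and weak union give $a\perp b\mid W\setminus\{a,b\}$. By Assumption C, the two vertices have no common child. They are therefore adjacent, and we may rename them so that $a\to b$.

Let $z$ be the last vertex of $W$, and suppose $z\ne b$. One of $a,b$, call it $u$, is not a parent of $z$; call the other $u'$. By (3), $u\perp z\mid W\setminus\{u,z\}$. Intersection gives $u\perp\{u',z\}\mid W\setminus\{a,b,z\}$, and hence $a\perp b\mid W\setminus\{a,b,z\}$. Repeating this until $b$ is last yields $a\perp b\mid\mathrm{Pre}(b)\setminus a$, which contradicts (3). ∎

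**Lemma 2.** *Suppose that $B(v)=\mathrm{Mb}(v)$. If $v$ is a sink, then it passes. If $v$ passes, then it is nested.*

*Proof.* The first claim is Assumption C. If $v$ is not nested, there are $i\ge1$ and $a\in\mathrm{Fa}(c_{i-1})\setminus\mathrm{Fa}(c_i)$. Since $a$ precedes $c_i$ and is not its parent, $a\perp c_i\mid\mathrm{Pa}(c_i)$. Here $a,c_i\in\mathrm{Mb}(v)$ and $v\in\mathrm{Pa}(c_i)\subseteq\mathrm{Mb}(v)\cup v$. Thus $v$ does not pass. ∎

For the rest of this subsection, $v$ is nested and $M=\mathrm{Mb}(v)$. In the initial segment $\mathrm{Pre}(c_i)$, the blanket of $v$ is $M_{i-1}$. Hence

$$v\perp \mathrm{Pre}(c_i)\setminus(M_{i-1}\cup v)\ \mid\ M_{i-1}\qquad(1\le i\le r).\tag{4}$$

Let $G'$ be the DAG given by (3) for the marginal distribution on $W\setminus v$.

**Lemma 3.** *The DAG $G'$ is a subgraph of $G-v$ and is admissible for this marginal. Every edge of $G-v$ that is absent from $G'$ has the form $s\to c_i$, with $s\in N_j$ for some $j<i$.*

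*Proof.* Suppose first that $b\ne v$ is not a child of $v$. Apply Lemma 1 to the vertex $b$ in the initial segment ending at $b$, with $U=\mathrm{Pre}(b)\setminus v$. It shows that $b$ has the same parents in $G'$ as in $G$.

Now consider $c_i$, and let $R=\mathrm{Pre}(c_i)\setminus\mathrm{Pa}(c_i)$. By (4), $R\perp v\mid Q_i$. By the Markov property, $R\perp c_i\mid Q_i\cup v$. Contraction gives $R\perp c_i\mid Q_i$, so the parents of $c_i$ in $G'$ lie in $Q_i$.

Thus $G'$ is a subgraph of $G-v$, and it inherits Assumptions C and T. It is Markov and minimal by (3), so it is admissible.

Suppose that the edge from $a\in Q_i$ to $c_i$ is lost. Then $a\perp c_i\mid Z$, where $Z=\mathrm{Pre}(c_i)\setminus\{a,v\}$.

- If $a$ is adjacent to $v$, this violates Assumption T on the path $a,v,c_i$.
- If $a\in N_i$, then (4) gives $a\perp v\mid Z$. Composition and weak union give $a\perp c_i\mid Z\cup v$, which contradicts (3) for $G$.

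Every other member of $Q_i$ lies in some $N_j$ with $j<i$. ∎

**Lemma 4.** *The separations listed by Algorithm 2 have the following properties.*

- **(a)** *If $s\in N_i$ and $M_{i-1}\subseteq S\subseteq Q_i\setminus s$, then $(s,S)$ is a separation.*
- **(b)** *If $x\in Q_i$, then no separation $(x,S)$ has $c_i\in S$.*
- **(c)** *Every separation $(c_j,S)$ has $S\supseteq M_0\cup\{c_1,\dots,c_{j-1}\}$.*
- **(d)** *If $M_{j-1}\subseteq S\subseteq Q_j$, then $(c_j,S)$ is not a separation.*
- **(e)** *For $x\in M_{i-1}$, the pair $(x,Q_i\setminus x)$ is not a separation. For $x\in M_0$, the pair $(x,M_0\setminus x)$ is not a separation.*

*Proof.* Parts (a), (b) and (c) follow from (4), Assumption C and Assumption T, respectively.

For (d), equation (4) gives $v\perp\mathrm{Pre}(c_j)\setminus(S\cup v)\mid S$. If also $v\perp c_j\mid S$, then composition and weak union give $v\perp c_j\mid\mathrm{Pre}(c_j)\setminus v$. This contradicts (3).

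Part (e) is Lemma 1 applied in the initial segments $\mathrm{Pre}(c_i)$ and $\mathrm{Pre}(v)\cup v$. ∎

**Lemma 5.** *Step 2 of Algorithm 2 keeps every separation described in Lemma 4(a). It discards every separation $(c_j,S)$ with $S\subseteq Q_j$.*

*Proof.* We prove both claims together by induction on $|S|$.

Let $(c_j,S)$ be a separation with $S\subseteq Q_j$. By Lemma 4(d), $M_{j-1}\not\subseteq S$. By Lemma 4(c), it follows that $N_l\not\subseteq S$ for some $l<j$. Take the least such $l$, and choose $s\in N_l\setminus S$. Then $M_{l-1}\cup c_l\subseteq S$. The separation $(s,M_{l-1})$ is kept, by induction. By Lemma 4(b), no separation of $s$ has a conditioning set that contains $S$. Hence $(c_j,S)$ is discarded.

Now let $s\in N_i$ and $M_{i-1}\subseteq S\subseteq Q_i\setminus s$. Suppose that $(s,S)$ is discarded because of a kept separation $(x,S')$. Then $S'\subsetneq S$ and $x\notin S$, so $x\notin M_{i-1}$. There are four cases.

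- If $x\in N_i$, then $(x,S)$ is a separation, contrary to the discarding rule.
- If $x\in N_h$ with $h>i$, then $(x,M_{h-1})$ is a separation with $M_{h-1}\supseteq S$, again contrary to the rule.
- If $x=c_i$, then $S'\subseteq Q_i$, so $(x,S')$ was discarded, by induction.
- If $x=c_h$ with $h>i$, then $c_i\notin S'$ contradicts Lemma 4(c).

Thus $(s,S)$ is kept. ∎

Say that a partially directed graph $D$ *describes* a DAG if three conditions hold: they have the same skeleton, every arrow of $D$ is an arrow of the DAG, and every v-structure of the DAG is directed in $D$. In that case they have the same v-structures.

**Lemma 6.** *If $D$ describes $G'$, then after Algorithm 2 it describes $G$.*

*Proof.* We show that at the start of each iteration of Step 3, $K=M_t$ for some $t$, and all edges and arrows of $D$ belong to $G$. This holds initially with $t=r$.

*Case 1: $N_i\ne\varnothing$ for some $i\le t$.* Take the largest such $i$, so that $K=Q_i\cup\{c_i,\dots,c_t\}$. Consider a separation $(x,S)$ within $K$.

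- If $x\in Q_i$, then Lemma 4(b) excludes $c_i,\dots,c_t$ from $S$. Hence $S\cup x\subseteq Q_i$.
- If $x=c_j$ with $j\ge i$, then Lemma 4(b) excludes the later children from $S$. Hence $S\subseteq Q_j$, and the separation is discarded by Lemma 5.

For $s\in N_i$, the separation $(s,Q_i\setminus s)$ is kept. Therefore $Q=Q_i$ and $C=\{c_i,\dots,c_t\}$. Lemma 4(a) and (e) give $N=N_i$.

By Lemma 3, each $s\in N_i$ is adjacent to $c_i$ in $D$. No arrow enters $c_i$ from $C$, since $c_i$ is the earliest member of $C$. So Step 3(c) is executed. It adds only arrows of $G$ and sets $K=M_{i-1}$.

*Case 2: $N_i=\varnothing$ for all $i\le t$.* Now $K=M_0\cup\{c_1,\dots,c_t\}$, and the same argument gives $Q\subseteq M_0$. We show that the loop exits.

Suppose that $s\in N$ and $c\in C$ are adjacent in $D$. Since $v\perp s\mid Q\setminus s$, Lemma 4(e) gives $Q\neq M_0$. Choose $p\in M_0\setminus Q$, and note that $p\in C$.

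The vertex $s$ is non-adjacent in $G$ to every $p'\in M_0\setminus Q$. Otherwise Assumption T would fail on the path $s,p',v$. Hence $c$ is a child of $v$, and nestedness makes $s\to c\leftarrow p$ a v-structure of $G$. Both of its edges survive in $G'$ by Lemma 3, so $D$ contains $p\to c$. Thus no pair meets the condition in Step 3(b).

*Skeleton and arrows.* The final $K$ and the successive sets $C$ from Case 1 partition the neighbors of $v$. So the edges at $v$ are correct.

A lost edge has the form $s\to c_h$ with $s\in N_j$ and $j<h$. The vertex $c_h$ belongs to $C$ in an iteration of Case 1 with $i\ge j$. There $s\in Q_i$, so the edge is restored.

No edge within the final $K$ was lost, and each child of $v$ in this set is adjacent to all its other members. Step 4 therefore directs $a\to v$ only when $a$ is a parent of $v$.

*V-structures.* Let $a\to y\leftarrow b$ be a v-structure of $G$.

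- If $y=v$, then Step 4 directs it.
- Suppose that $y\in C$ in an iteration of Case 1. Then $a,b\in K\cup v$. Every member of $C$ is adjacent to all other members of $K\cup v$, so $a,b\in Q\cup v$. Step 3(c) directs both edges.
- Otherwise, $y$ is a child of $v$ in the final $K$, or is not a child of $v$. In the first situation, $v$ is adjacent to all other parents of $y$. In both, $v\notin\{a,b\}$, and no edge into $y$ is lost. The v-structure belongs to $G'$ and was already directed in $D$. ∎

### A.2 Proof of Theorems 1, 4 and 5

*Proof of Theorem 4.* We claim that before each elimination, the remaining variables carry an admissible reduction of $G$, and the sets $B(a)$ are its blankets. Lemma 1 gives this after Step 1.

By Lemma 2, some vertex passes, and the chosen vertex $v$ is nested. By Lemma 3, the next reduction is admissible and its blankets can only shrink.

A moral edge between two remaining vertices can disappear in only three ways: it is a lost edge, their common child is $v$, or an edge into a common child is lost. Lost edges point into children of $v$. In each case, both vertices therefore lie in $M$. Step 2(c) decides all such pairs correctly by Lemma 1, because $B(a)$ contains the new blanket of $a$ throughout the update. This proves the claim.

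Applying Lemma 6 in reverse order of elimination shows that the final $D$ describes $G$. The output is therefore the true MEC.

Step 1 uses at most $d\Delta$ tests. Every reduction has a sink, which passes and has a blanket of size at most $k$. Hence only vertices with $|B(v)|\le k$ are examined. Since $B(v)$ only shrinks, the distinct tests in Step 2(a) for one vertex number at most

$$\sum_{j=2}^{k}\binom j2 2^{j-2}=O(k^22^k).$$

Each update uses at most $\binom k2$ tests. Each insertion uses at most $k2^{k-1}$ tests, and it compares pairs of listed separations in time $2^{O(k)}$. Finally, $B(a)\subseteq\mathrm{Nb}(a)$ throughout, so every test lies in a one-hop cluster. ∎

*Proof of Theorem 1.* Run Algorithm 1 on the complete graph with a fixed rule for breaking ties. Its output depends only on $P$. By Theorem 4, it is both the MEC of $G$ and the MEC of $H$. ∎

*Proof of Theorem 5.* Lemma 3 is a statement about the true distribution alone. The answers to the tests enter the proof of Theorem 4 only through Lemmas 1, 2 and 4, and through the use of Assumption T in Lemma 6. Every dependence needed in those places is a protected triple. The proof therefore applies to any fixed table of answers that accepts the true independences and rejects the protected triples within one-hop clusters. All other answers may be arbitrary.

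The clusters contain at most $d(\Delta+1)^22^{\Delta}$ triples, each with $|S|\le\Delta$. A Gaussian sample partial correlation given $S$ has the law of an ordinary sample correlation from $n-|S|$ observations, whose population value is the partial correlation $\rho$ [18]. Bernstein's inequality for the three sample second moments gives universal constants $\kappa_1,\kappa_2>0$ with

$$\Pr\bigl(|\hat\rho-\rho|\ge\lambda/2\bigr)\le \kappa_1\exp\bigl(-\kappa_2(n-\Delta)\lambda^2\bigr).$$

For $C_0$ large enough, a union bound shows that with probability at least $1-\delta$, all these errors are below $\lambda/2$. On that event, the answers have the required properties. ∎

### A.3 Proof of Theorem 2

If part: This follows from Theorem 1.

Only if part: By (1) and (2), it suffices to show that two particular pairs of assumptions fail to identify the MEC.

*SCF with orientation-faithfulness.* Let $a=e_1$, $b=e_2$ and $y=a+b+e_3$. The distribution is faithful to $a\to y\leftarrow b$. For the order $a,y,b$, equation (3) gives the complete DAG. That DAG has no unshielded triple. Its only collider, $a\to b\leftarrow y$, satisfies $a\not\perp y\mid b$. Both DAGs satisfy the two assumptions, and they are not Markov equivalent.

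*Adjacency-faithfulness with SUCF.* Let

$$x=e_1,\qquad a=x+e_2,\qquad b=x+e_3,\qquad y=\tfrac13(a+b)+\tfrac1{\sqrt3}e_4.$$

Given $(a,b)$, the variables $x$ and $y$ are independent, and each has law $\mathcal N\bigl((a+b)/3,\,1/3\bigr)$. The distribution is therefore invariant under exchanging $x$ with $y$, as well as under exchanging $a$ with $b$.

The covariances of $a$ and $x$ given $\varnothing$, $\{b\}$ and $\{y\}$ are $1$, $1/2$ and $1/3$, and $\Theta_{ax}=-1$. By the two symmetries, adjacency-faithfulness holds for all four edges. SUCF holds because $\Theta_{ab}=1/3$.

Exchanging $x$ and $y$ gives a second model with the same distribution that satisfies the same assumptions. Its v-structure is at $x$ instead of $y$. ∎

### A.4 Proof of Theorem 3

Let $s_1,\dots,s_m$ be standard Gaussians, independent of each other and of the noise terms. Write $t=\sum_js_j$, which is an abbreviation and not a vertex. Define

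$$w=t+e_w,\qquad x=w+e_x,\qquad z=w+e_z,\qquad y_i=z-\tfrac12t+e_i\quad(1\le i\le q).$$

The DAG has $m+q+3$ vertices and $mq+m+q+2$ edges. Its skeleton is bipartite, with parts $\{s_1,\dots,s_m,x,z\}$ and $\{w,y_1,\dots,y_q\}$. Admissibility therefore reduces to UCF.

*UCF holds.* Conditioning on some of the $s_j$ gives the same model with a smaller $m$, up to a shift of means. We may thus assume that the conditioning set $S$ contains no $s_j$. There are two kinds of pairs to check.

First consider $s_j$ and $s_l$, where $S$ contains $w$ or some $y_i$. Given $s=(s_1,\dots,s_m)$, the variables in $S$ are Gaussian with mean $t\mu$ and a fixed positive definite covariance $\Gamma$. The vector $\mu$ is nonzero, since its entry is $1$ at $w$ and $1/2$ at $y_i$. Put $J=\mu^{\mathsf T}\Gamma^{-1}\mu>0$. The inverse covariance of $s$ given $S$ is $I+J\mathbf 1\mathbf 1^{\mathsf T}$, so

$$\operatorname{cov}(s_j,s_l\mid S)=-\frac{J}{1+mJ}\ne0.$$

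Next consider $s_j$ and $z$, where $S$ contains $h\ge1$ of the $y_i$. We compute the off-diagonal entry of the inverse covariance of $(t,z)$ given $S$. Each observed $y_i$ contributes $-1/2$. If $w\in S$, there is no other contribution. If $w\notin S$, integrating out $w$ contributes $-1/3$ when $x\in S$ and $-1/2$ when $x\notin S$. The entry is negative in every case, so $\operatorname{cov}(t,z\mid S)>0$. By exchangeability,

$$\operatorname{cov}(s_j,z\mid S)=\frac1m\operatorname{cov}(t,z\mid S)>0.$$

*A sparse Markov DAG exists.* We have

$$y_i-\tfrac12x=\tfrac12(e_w-e_x)+e_z+e_i.$$

Since $e_w-e_x$ is independent of $e_w+e_x$, these residuals are jointly independent of $(s,x)$. Hence $(y_1,\dots,y_q)\perp s\mid x$. Also, $w$ is independent of the $y_i$ given its blanket $\{s_1,\dots,s_m,x,z\}$.

In the order $s_1,\dots,s_m,x,y_1,\dots,y_q,z,w$, the distribution therefore factorizes with the following parent sets.

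| Vertex | Parents |
|---|---|
| $s_j$ | none |
| $x$ | $s_1,\dots,s_m$ |
| $y_i$ | $x,y_1,\dots,y_{i-1}$ |
| $z$ | $s_1,\dots,s_m,x,y_1,\dots,y_q$ |
| $w$ | $s_1,\dots,s_m,x,z$ |

This DAG has $3m+\binom q2+2q+3$ edges. For $m=q^2$, that number is at most $4(q^2+q+3)=4d$, while the true DAG has more than $q^3$ edges. ∎
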